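# A SHARP WORST-CASE POWER LAW FOR CONSTRUCT-FIRST FLOW MATCHING ON NEARLY GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Construct-first flow matching solves the flow of a moment-matched Gaussian in closed form and discretises only the residual velocity. On Gaussian data this removes all dependence on the stiffness $\kappa$ of the covariance. How much dependence returns when the data are only nearly Gaussian? We consider laws whose covariance $\Sigma$ has spectrum in $[1/\kappa,1]$ and whose potential has Hessian between $((1+\delta)\Sigma)^{-1}$ and $((1-\delta)\Sigma)^{-1}$. The sampler is given an isotropic source, the exact covariance, the exact residual, and any grid with small enough relative steps down to time $\kappa^{-1/2}$. Its worst-case ratio of generated to true variance is then $\kappa^{\vartheta(\delta)+o(1)}$, however many steps it takes. The worst case ranges over all dimensions, and the bad law depends on the grid. The exponent is the point at which an explicit Hardy operator has norm one. It is positive for every $\delta\in(0,1)$, is asymptotic to $\delta^2/8$ as $\delta\to0$, and tends to $1$ as $\delta\to1$. The exact flow map, measured in whitened coordinates, has worst-case Lipschitz constant $\kappa^{\vartheta/2+o(1)}$. With a covariance-matched source, the variance ratio is bounded independently of $\kappa$ on every grid.

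## 1 INTRODUCTION

Short windows of a multivariate time series have variances that span many orders of magnitude. Anonymous (2027) shows that this is costly for flow matching: on Gaussian data with smallest variance $1/\kappa$, uniform-grid Euler needs $\Theta(\sqrt\kappa)$ steps to reproduce that variance. Their remedy, *construct-first flow matching*, propagates a Gaussian *skeleton* exactly and takes Euler steps on the residual alone. The source stays isotropic, and a covariance-matched source serves only as a control.

Their Corollary 4.2 states an error bound logarithmic in $\kappa$ for a residual that is a prescribed function of time. It leaves open the state-dependent case, in which errors re-enter the residual. Every non-Gaussian law falls in that case. We therefore ask: *how much of the dependence on $\kappa$ can an exact skeleton remove once the residual feeds back?*

We study a favourable class of data, namely laws that are strongly log-concave and smooth after whitening. Even there a power of $\kappa$ survives, and we determine its exponent.

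The reason is that **an isotropic source makes the flow generate the eigendirections one after another, so a small residual can compound across scales.** A direction of variance $\lambda$ is formed near time $\sqrt\lambda$. The residual can read the directions already formed and push on those now forming. This gives a constant gain at each of order $\log\kappa$ scales.

We make three contributions.

- **C1 (The exponent).** On fine grids, the worst-case variance ratio of the sampler is $\kappa^{\vartheta(\delta)+o(1)}$, with matching upper and lower bounds (Prop. 4.1, Thm. 4.2). The lower bound also holds for convergent explicit schemes of any order at high resolution (Thm. 4.3). A matched source removes the power (Prop. 4.4).
- **C2 (The construction).** A sequence of Gaussian velocity fields attains the exponent in dimension $O(\log\kappa)$ (Lemma 5.2). In higher dimension, one nearly Gaussian law presents this sequence to the sampler through its *exact* velocity (Lemma 5.3).
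- **C3 (Distillation targets).** If the exact flow is cut into $P$ stages, the best worst-case whitened Lipschitz constant per stage is $\kappa^{\vartheta/(2P)+o(1)}$. A cut at a fixed time leaves the whole power in the second stage (Thm. 4.5).

## 2 RELATED WORK

**Gaussian reference plus residual.** The sampler of Anonymous (2027) is an integrating-factor scheme in the sense of Lawson (1967). The closest other work is AREX (Lin et al., 2026), which uses the same decomposition with multistep quadrature. It bounds the Wasserstein error in terms of the step size, under stability and Lipschitz assumptions. We derive the stability constant from assumptions on the data, in the norm that measures relative accuracy in every direction.

**Complexity under ill-conditioning.** Liu (2026) samples Gaussians with a number of score queries logarithmic in $\kappa$. Becker et al. (2026) obtain the optimal count among oblivious score-span algorithms. They also sample strongly log-concave laws in Wasserstein distance at a cost polylogarithmic in $\kappa$ and growing with the dimension. This is compatible with our results, which fix the scheme and let the dimension vary.

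**Lipschitz transport maps.** Kim & Milman (2012) proved the contraction theorem of Caffarelli (2000) for the heat-flow map, which is the flow-matching map up to a change of time and scale. Later regularity and stability results include Mikulincer & Shenfeld (2023), Gao et al. (2024), Stéphanovitch (2026) and Chewi et al. (2026). On our class, Euclidean contraction gives a whitened Lipschitz constant $O(\sqrt\kappa)$. Grönwall's inequality gives $\kappa^{O(\delta)}$ for small $\delta$. We improve both bounds to the optimal exponent, and we know of no earlier polynomial lower bound on this class. Lemma 3.1 is the standard covariance argument from this literature; see also Chewi & Pooladian (2023). Tanana (2021) used non-commuting matrices to separate the heat-flow map from the Brenier map.

**Preconditioning and distillation.** Ahamed et al. (2026) show that ill-conditioning slows the training of flow matching. Our obstruction persists after perfect training. Gao et al. (2026) study distillation through upper bounds on the time-integrated Jacobian.

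**Borrowed tools.** Our upper bound is a small-gain argument (Zames, 1966). The cascade adapts the idea behind converse small-gain theorems for time-varying perturbations (Shamma, 1994). The test function in App. A.2 is that of Muckenhoupt (1972).

## 3 PRELIMINARIES

Fix $\delta\in(0,1)$ and put $a=1-\delta$, $b=1+\delta$ and $\rho=\sqrt{ab}$. The class $\mathcal P(\delta,\kappa)$ consists of the centred laws $e^{-V}$, in any dimension, for which $V\in C^2$ and the covariance $\Sigma$ satisfies

$$\kappa^{-1}I\preceq\Sigma\preceq I,\qquad (b\Sigma)^{-1}\preceq\nabla^2V\preceq(a\Sigma)^{-1}.\tag{1}$$

Let $x_1$ be a data point, let $x_0\sim\mathcal N(0,I)$ be independent of it, and set $z_t=(1-t)x_1+tx_0$. The exact velocity is $u^*(z,t)=\mathbb E[x_0-x_1\mid z_t=z]$, and sampling runs from $t=1$ to $t=0$. For data $\mathcal N(0,A)$ the velocity is $c(t,A)z$, where

$$D(t,A)=(1-t)^2A+t^2I,\qquad c(t,A)=\big(tI-(1-t)A\big)D(t,A)^{-1}.$$

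On a grid $1=t_0>\dots>t_K=0$ with $\Delta_k=t_k-t_{k+1}$, the **construct-first sampler** starts from $Z_0=x_0$ and iterates

$$Z_{k+1}=D(t_{k+1},\Sigma)^{1/2}D(t_k,\Sigma)^{-1/2}\Big\{Z_k-\Delta_k\big[u(Z_k,t_k)-c(t_k,\Sigma)Z_k\big]\Big\}.\tag{2}$$

This is the update in Eq. (4) of Anonymous (2027). Unless we say otherwise, $u=u^*$. The **variance ratio** is

$$\mathcal R=\max_{e\ne0}\frac{\operatorname{Var}(e^\top Z_K)}{e^\top\Sigma e}.$$

It equals $1$ on Gaussian data, for every grid.

A grid is **$h$-fine** for $\kappa$ if $\Delta_k\le ht_k$ whenever $t_k\ge\kappa^{-1/2}$. Examples are a geometric grid with $O(1+h^{-1}\log\kappa)$ steps, a uniform grid with $K\ge\sqrt\kappa/h$, and all their refinements.

For a map $\Psi$ from time $t$ to time $t'$, the **whitened Lipschitz constant** $\operatorname{Lip}_w\Psi$ is the Lipschitz constant of $D(t',\Sigma)^{-1/2}\circ\Psi\circ D(t,\Sigma)^{1/2}$. The skeleton flow is the identity in these coordinates.

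**Lemma 3.1** (Jacobian band)**.** *Under (1), the matrix $\nabla_zu^*$ is symmetric and*

$$c(t,b\Sigma)\preceq\nabla_zu^*(z,t)\preceq c(t,a\Sigma)\qquad\text{for all }z,t.\tag{3}$$

We call a field *admissible* if it is $C^1$ in $z$ and its Jacobian is symmetric and obeys (3). All proofs are in App. A.

## 4 THE POWER LAW

Define

$$G(s)=\big[(a+e^{-2s})(b+e^{-2s})\big]^{-1/4},\qquad F(s)=\delta e^{-2s}G(s)^3.$$

Here $s$ is logarithmic time, measured from the moment at which a direction forms. The function $F$ describes how strongly the residual can push that direction, and $G$ describes how well the residual can read it. For $p>0$, let $H_p$ be the operator on $L^2(\mathbb R)$ given by

$$(H_p\psi)(s)=G(s)\int_{-\infty}^s e^{-p(s-s')}F(s')\psi(s')\,ds'.$$

**Proposition 4.1** (The exponent)**.** *There is exactly one $\vartheta=\vartheta(\delta)>0$ with $\|H_\vartheta\|=1$. It satisfies*

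$$\vartheta<1,\qquad \vartheta\le\frac{1-\rho}{4\rho},\qquad \lim_{\delta\to0}\frac{\vartheta}{\delta^2}=\frac18,\qquad \lim_{\delta\to1}\vartheta=1.$$

In the rest of this section, $\varepsilon\in(0,\vartheta)$ and $\kappa\ge2$. The positive constants $h$ and $C$ depend only on $\delta$ and $\varepsilon$.

**Theorem 4.2** (Variance inflation)**.** *There are $h$ and $C$ such that, on every $h$-fine grid, the sampler (2) with exact covariance and exact velocity satisfies*

$$C^{-1}\kappa^{\vartheta-\varepsilon}\le\sup_{\mathcal P(\delta,\kappa)}\mathcal R\le C\kappa^{\vartheta+\varepsilon}.$$

*The lower bound is witnessed along the eigenvector of the smallest eigenvalue of $\Sigma$. On the uniform grid with any $K\ge1$, both bounds hold with $\kappa$ replaced by $\min(\kappa,K^2)$.*

Thus the worst case on a uniform grid grows with the number of steps until $K\approx\sqrt\kappa$. Further steps do not reduce its exponent.

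Higher order does not help either. An **explicit scheme** has query times $1\ge t_0\ge\dots\ge t_{K-1}\ge0$ and computes

$$Z_k=Q_k(\Sigma)x_0+\sum_{i<k}Q_{ki}(\Sigma)\,u(Z_i,t_i),\qquad 0\le k\le K,\tag{4}$$

where $Q_k$ and $Q_{ki}$ are continuous real functions on $(0,1]$. A sequence of such schemes is *convergent* if, for every $\Sigma$ and every field $u=B(t)z$ with $B$ smooth, its output tends to the exact flow from time $1$ to time $0$. Examples on refining uniform grids are Euler, midpoint, Heun and classical Runge–Kutta, with or without the skeleton as integrating factor.

**Theorem 4.3** (Other solvers)**.** *Fix $\kappa$ and a convergent sequence of explicit schemes. With exact covariance and velocity, all but finitely many of the schemes satisfy $\sup_{\mathcal P(\delta,\kappa)}\mathcal R\ge C^{-1}\kappa^{\vartheta-\varepsilon}$.*

Changing the source does help. The *matched-source* sampler draws $x_0\sim\mathcal N(0,\Sigma)$ and uses the velocity and skeleton of the resulting interpolant.

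**Proposition 4.4** (Matched source)**.** *On every grid and every law in $\mathcal P(\delta,\kappa)$, the variance ratio of the matched-source sampler is at most a constant depending only on $\delta$.*

Finally, we consider the maps that distilled students are asked to reproduce. Let $\Psi_{t\to t'}$ be the exact flow of $u^*$, with the isotropic source.

**Theorem 4.5** (Stage maps)**.** *For every $P\ge1$,*

$$C^{-1}\kappa^{\frac{\vartheta-\varepsilon}{2P}}\le\inf_{1=t_0>\dots>t_P=0}\ \sup_{\mathcal P(\delta,\kappa)}\ \max_{i<P}\operatorname{Lip}_w\Psi_{t_i\to t_{i+1}}\le C\kappa^{\frac{\vartheta+\varepsilon}{2P}}.$$

*The upper bound holds for the cuts $t_i=\kappa^{-i/(2P)}$, $i<P$. For a single cut at $0.2$, the first stage always has $\operatorname{Lip}_w\le C$, while the second has worst case at least $C^{-1}\kappa^{(\vartheta-\varepsilon)/2}$.*

The cut at $0.2$ is the one used by Anonymous (2027). Moving it to $\kappa^{-1/4}$ halves the exponent. Bounding every stage by a large enough constant takes $\Theta(\log\kappa)$ stages. For $P=1$ the exponent tends to $1/2$ as $\delta\to1$, so almost the full $\sqrt\kappa$ returns.

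## 5 THE CONSTRUCTION

Three lemmas give these results. The first bounds the feedback of any admissible field.

**Lemma 5.1** (Stability)**.** *Let $p>\vartheta$ and $\kappa^{-1}I\preceq\Sigma\preceq I$, and write $\bar t=\max(t,\kappa^{-1/2})$. There are $h$ and $C$, depending only on $\delta$ and $p$, for which the following hold.*

1. *For an admissible field, each step of (2) has $\operatorname{Lip}_w\le1+C\Delta_k/\bar t_k$.*
2. *For an admissible field, consecutive steps from $t\le1/2$ to $t'$, each with $\Delta_k\le ht_k$, together have $\operatorname{Lip}_w\le C(t/t')^p$.*
3. *Under (1), $\operatorname{Lip}_w\Psi_{t\to t'}\le C(\bar t/\bar t')^p$ for all $0\le t'\le t\le1$.*

In particular, on an $h$-fine grid a whitened error made at any step is amplified by at most $C\kappa^{p/2}$. This is the stability estimate needed for a state-dependent residual. The second lemma shows that no smaller exponent is possible.

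**Lemma 5.2** (Cascade)**.** *Let $0<p<\vartheta$. There are $h$, $C$ and $\kappa_0$, depending only on $\delta$ and $p$, with the following property. For $\kappa\ge\kappa_0$ there is a diagonal matrix $\Lambda$ of size $n\le C\log\kappa$, with spectrum in $(1/\kappa,1/4)$ and simple smallest eigenvalue $\lambda_n$, such that:*

1. *On every $h$-fine grid there are matrices $a\Lambda\prec A_k\prec b\Lambda$ for which (2), with skeleton $\Lambda$ and $u(z,t_k)=c(t_k,A_k)z$, is a linear map $M$ with*
$$M_{n1}^2/\lambda_n\ge C^{-1}\kappa^p.\tag{5}$$
2. *There is a smooth path $a\Lambda\prec A(t)\prec b\Lambda$, equal to $\Lambda$ near $0$ and $1$, such that the flow $M$ of $\dot z=c(t,A(t))z$ from time $1$ to time $0$ satisfies (5).*

Part 1 is already a low-dimensional statement about learned fields. Let the data be exactly $\mathcal N(0,\Lambda)$, and suppose that at each step the network returns the field of a Gaussian whose covariance is correct within a factor $1\pm\delta$. The generated variance can then be wrong by a factor $\kappa^{\vartheta-o(1)}$.

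For the main theorem, these different Gaussians must come from one law and its exact velocity. We append $N$ coordinates that act as a *clock*. An average over the clock coordinates selects the conditional covariance of the first $n$ coordinates. Under the data law, this average concentrates at a value that selects $\Lambda$. Discretisation shifts its posterior value by a small amount that differs between query times. For large $N$ the shift identifies the time, and we let it select $A(t_k)$.

**Lemma 5.3** (Realisation)**.** *Fix an explicit scheme, an $n\times n$ matrix $0\prec\Lambda\prec I$, and a matrix $a\Lambda\prec A(t)\prec b\Lambda$ for each query time $t$. Let $M$ be the output map of the scheme with $\Sigma=\Lambda$ and $u=c(t,A(t))z$. There is a sequence of even laws on spaces $\mathbb R^{n+N}$ such that:*

1. *Their covariances are $\Lambda'\oplus\lambda'I_N$, with $\Lambda'\to\Lambda$ and $\lambda'\to1/2$.*
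2. *Each satisfies the Hessian bounds in (1) for its own covariance.*
3. *When the scheme uses the exact covariance and velocity, its first $n$ output coordinates converge in probability to $M$ applied to the first $n$ source coordinates.*

## 6 LIMITATIONS

These are worst-case results for the sampler before any output transformation. They make no prediction about the benchmark scores of Anonymous (2027), and for small $\delta$ the exponent is small. **Scope.** The laws in Theorems 4.2 and 4.3 depend on the scheme, and we do not bound their dimension. The inflation concerns one direction and gives no lower bound on error averaged over coordinates. Theorem 4.5 concerns Lipschitz constants and gives no lower bound on a student's mean squared error. **Open.** We do not know whether $\varepsilon$ can be removed, or whether $\vartheta$ has a closed form.

## 7 CONCLUSION

An exact Gaussian skeleton removes the dependence on $\kappa$ for Gaussian data. On the nearly Gaussian class (1), with an isotropic source, it leaves a worst-case variance ratio of $\kappa^{\vartheta(\delta)+o(1)}$ on fine grids. Refining the grid does not lower this exponent. Using the same covariance in the source removes the power altogether.

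## A PROOFS

We use two standard facts.

- If $V\in C^2$ and $0\prec B_1\preceq\nabla^2V\preceq B_2$, then the law proportional to $e^{-V}$ has covariance between $B_2^{-1}$ and $B_1^{-1}$. The upper bound is due to Brascamp & Lieb (1976), and the lower bound is the Cramér–Rao inequality (see Chewi & Pooladian, 2023).
- An $L$-Lipschitz real function of a standard Gaussian vector has variance at most $L^2$. This follows from the Gaussian Poincaré inequality.

### A.1 LEMMA 3.1 (JACOBIAN BAND)

For $0<t<1$ we have $u^*=(z-\mathbb E[x_1\mid z_t=z])/t$, and hence

$$\nabla_zu^*=t^{-1}I-(1-t)t^{-3}\operatorname{Cov}(x_1\mid z_t=z).$$

The posterior potential has Hessian $\nabla^2V+(1-t)^2t^{-2}I$. The posterior covariance therefore lies between those for the priors $\mathcal N(0,a\Sigma)$ and $\mathcal N(0,b\Sigma)$, which gives (3). At the endpoints, $u^*(z,1)=z$ and $u^*(z,0)=-z$ for every centred law.

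In particular, $u^*$ is Lipschitz in $z$ uniformly in $t$. Since $\mathbb Eu^*(z_t,t)=0$, the vector $u^*(0,t)$ is bounded, so the exact flow is well defined. ∎

### A.2 PROPOSITION 4.1 (THE EXPONENT)

*Existence and uniqueness.* The function $G$ increases to $\rho^{-1/2}$. The substitution $\tau=e^{-2s}$ gives

$$\int F^2=\frac{\delta^2}{2}\int_0^\infty\frac{\tau\,d\tau}{((1+\tau)^2-\delta^2)^{3/2}}=\frac{1-\rho}{2}.$$

Thus $H_p$ is Hilbert–Schmidt, and

$$\|H_p\|^2\le\|H_p\|_{\rm HS}^2\le\frac{1-\rho}{4\rho p}.\tag{6}$$

By dominated convergence, $\|H_p\|$ is continuous in $p$. The operator is compact with a nonnegative kernel, so its norm is attained at a nonnegative function. Lowering $p$ strictly increases the kernel on $s'<s$. Hence $\|H_p\|$ is strictly decreasing.

Test on $\psi(s)=F(s)e^{ps}\mathbf 1_{s<s_0}$ and keep only the output on $s>s_0$. This gives

$$\|H_p\|^2\ge\frac{G(s_0)^2}{2p}\int_{-\infty}^{s_0}F(s)^2e^{-2p(s_0-s)}ds.\tag{7}$$

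So $\|H_p\|\to\infty$ as $p\to0$. Together with (6), this proves existence, uniqueness and $\vartheta\le(1-\rho)/(4\rho)$.

*The bound $\vartheta<1$.* Let $\psi$ be continuous with compact support. Put $\varphi=H_1\psi$ and $\xi(s)=\int_{-\infty}^se^{s'}F\psi\,ds'$. Using $G'/G=e^{-2s}(1+e^{-2s})G^4$, we find

$$(\xi^2/G^2)'=2\delta\psi\varphi-2(1+e^{-2s})\varphi^2.$$

The function $\xi^2/G^2$ is nonnegative and vanishes near $-\infty$. Integration gives $\|\varphi\|_2^2\le\delta\|\psi\|_2\|\varphi\|_2$, so $\|H_1\|\le\delta<1$.

*The limit $\delta\to0$.* The upper bound on $\vartheta$ is $\delta^2/8+O(\delta^4)$. For the lower bound, set $p=\vartheta$ in (7). The function $F^2/\delta^2$ tends to $e^{-4s}(1+e^{-2s})^{-3}$, whose integral is $1/4$. Apply Fatou's lemma and then let $s_0\to\infty$. This gives $\liminf\vartheta/\delta^2\ge1/8$.

*The limit $\delta\to1$.* Fix $p\in(1/2,1)$. The kernel converges locally uniformly to the kernel with $a=0$ and $b=2$. In that limit, $G(s)\sim2^{-1/4}e^{s/2}$ and $F(s)\sim2^{-3/4}e^{-s/2}$ as $s\to\infty$. Far translates of the limiting kernel therefore converge locally uniformly to

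$$\tfrac12e^{-(p-1/2)(s-s')}\mathbf 1_{s'<s}.$$

This convolution operator has norm $1/(2p-1)>1$, so its restriction to some bounded interval has norm above $1$. Hence $\|H_p\|>1$ for $\delta$ close to $1$, which means $\vartheta>p$. ∎

### A.3 THE LINEARISED SAMPLER AS A FEEDBACK LOOP

Constants in this subsection depend only on $\delta$. For $\lambda\in(0,1]$ define

$$E=\big[D(t,a\lambda)D(t,b\lambda)\big]^{1/4},\quad \chi=\frac{E}{\sqrt{D(t,\lambda)}},\quad f=\frac{\delta t\sqrt\lambda}{E^3},\quad g=\frac{(1-t)\sqrt\lambda}{E}.$$

We use the same letters for the diagonal matrices obtained in an eigenbasis of $\Sigma$. A subscript $k$ means evaluation at $t_k$. With $s=\log((1-t)/t)$ and $\ell=-\frac12\log\lambda$, substitution gives

$$g=G(s-\ell),\qquad f\,|dt|=F(s-\ell)\,|ds|,\qquad \chi^4=1-\frac{\delta^2}{(1+e^{-2(s-\ell)})^2}.\tag{8}$$

In particular, $\sqrt\rho\le\chi\le1$.

For $0<t<1$ we have $c=\frac12\partial_t\log D=(tD^{-1}-I)/(1-t)$. The band (3) therefore has midpoint $\dot E/E$ and half-width $\delta\lambda t(1-t)/E^4=fg$. Its elements are exactly the matrices

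$$B=\dot E/E-(fg)^{1/2}U(fg)^{1/2},\qquad U=U^\top,\quad\|U\|\le1.\tag{9}$$

If $\|U\|<1$, then $B=c(t,A)$ for some $a\Sigma\prec A\prec b\Sigma$. To see this, solve $D(t,A)=t(I+(1-t)B)^{-1}$ for $A$, and use that inversion reverses the order of positive definite matrices.

Let $v$ be a tangent vector and put $\xi=E^{-1}v$. The whitened tangent vector is $\chi\xi$, so its norm is comparable to $|\xi|$. The definitions give $E^{-1}(fg)^{1/2}U(fg)^{1/2}E=fUg$. Along the exact flow, therefore,

$$\dot\xi=-fUg\,\xi.\tag{10}$$

Along the sampler (2),

$$\xi_{k+1}=\alpha_k\xi_k+\beta_k\Delta_kf_k\,\omega_k,\qquad \omega_k=U_k\zeta_k,\qquad\zeta_k=g_k\xi_k,\tag{11}$$

where $\alpha_k=(\chi_k-\Delta_k\dot\chi_k)/\chi_{k+1}$ and $\beta_k=\chi_k/\chi_{k+1}$. We call $\omega_k$ the input and $\zeta_k$ the output. Every matrix here except $U_k$ is diagonal.

A *run* is a block of consecutive steps $k_0\le k<k_1$ with $t_k\le1/2$ and $\Delta_k\le ht_k$, where $h\le1/2$. On a run, $s_{k+1}-s_k=O(h)$ and $\beta_k=1+O(h)$. By (8), $|\ddot\chi|\le Ct^{-2}e^{-2|s-\ell|}$ there. Taylor's formula then gives

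$$|\alpha_k-1|\le Ch\int_{s_k}^{s_{k+1}}e^{-2|s-\ell|}ds.$$

So any product of the $\alpha_k$ within a run is $1+O(h)$, whatever the length of the run. Since $\log F$ and $\log G$ are Lipschitz, unrolling (11) in coordinate $j$ gives

$$\xi_{k,j}=(1+O(h))\,\xi_{k_0,j}+\sum_{k_0\le i<k}(1+O(h))\,\omega_{i,j}\int_{s_i}^{s_{i+1}}F(s-\ell_j)\,ds.\tag{12}$$

Also, $g_{k,j}=(1+O(h))G(s-\ell_j)$ for $s\in[s_k,s_{k+1}]$.

### A.4 LEMMA 5.1 (STABILITY)

*Part 1.* At $t_0=1$ the whitened Jacobian of the step is the identity. At later times it is

$$I-\Delta_k\big(\dot\chi/\chi-\chi fUg\chi^{-1}\big).$$

Since $c(t,\lambda)$ lies in the band, $|\dot\chi/\chi|\le fg$. Since $D(t,\lambda)\ge\max(t^2,\lambda/2)$, we have $f\le CD^{-1/2}\le C/\bar t$. Finally, $g$, $\chi$ and $\chi^{-1}$ are bounded. This proves the claim.

*Part 2.* Put $S_0=s_{k_0}$ and $S_1=s_{k_1}$. Extend $\omega_k$ and $\zeta_k$ as constants on $[s_k,s_{k+1})$, and define

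$$\|\phi\|_*^2=\int_{S_0}^{S_1}e^{-2p(s-S_0)}|\phi(s)|^2ds.$$

By (12), each coordinate satisfies

$$|\zeta_j(s)|\le(1+Ch)\,G(s-\ell_j)\Big(|\xi_{k_0,j}|+\int_{S_0}^sF(s'-\ell_j)|\omega_j(s')|\,ds'\Big).$$

In the weighted norm, the integral operator here is a restriction of a translate of $H_p$. Its norm is thus at most $\|H_p\|$ for every $j$. Summing squares over $j$ and using the triangle inequality gives

$$\|\omega\|_*\le\|\zeta\|_*\le C|\xi_{k_0}|+(1+Ch)\|H_p\|\,\|\omega\|_*.$$

Because $\|H_p\|<1$, for small $h$ we obtain $\|\omega\|_*\le C|\xi_{k_0}|$. Cauchy–Schwarz in (12) now yields

$$|\xi_{k_1}|\le C|\xi_{k_0}|+C\|F\|_2\,e^{p(S_1-S_0)}\|\omega\|_*\le Ce^{p(S_1-S_0)}|\xi_{k_0}|.$$

It remains to note that $e^{S_1-S_0}\le2t/t'$.

*Part 3.* On $[\kappa^{-1/2},1/2]$, apply the argument of Part 2 to the integral form of (10), with $h=0$. At all other times use $\|fUg\|\le C/\bar t$, whose integral over those times is bounded. ∎

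### A.5 LEMMA 5.2 (CASCADE)

*A pulse with gain above one.* Since $\|H_p\|>1$ and the kernel is nonnegative, some continuous, compactly supported $\psi\ge0$ has $\|H_p\psi\|_2>\|\psi\|_2$. Put $\varphi=H_p\psi$, which is continuous. Choose $r\ge1$ such that $\operatorname{supp}\psi\subset(-r,r)$ and $\int_{-r}^r\varphi^2>\int\psi^2$. Riemann sums converge uniformly in their offset, so there is $\eta\in(0,1)$ with

$$\sum_{\ell\in\eta\mathbb Z,\ |s-\ell|\le r}\varphi(s-\ell)^2\ \ge\ 1+\sum_{\ell\in\eta\mathbb Z}\psi(s-\ell)^2\qquad\text{for all }s.\tag{13}$$

These choices depend only on $\delta$ and $p$.

*The spectrum.* Put $L=\frac12\log\kappa$ and $S=L-r-3$, and take $\kappa_0$ large enough that $S\ge2r+3$. The entries of $\Lambda$ are $e^{-2\ell}$ for the following coordinates:

- a *seed*, coordinate $1$, with $\ell=1$;
- one *relay* for each $\ell\in\eta\mathbb Z\cap[r+2,L-2]$;
- a *target*, coordinate $n$, with $\ell=L-1$.

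This matrix has the stated size and spectrum.

*The inputs.* On an $h$-fine grid, the steps with $0\le s_k\le S+1$ form a run that starts at $s=O(h)$. Outside the run take $A_k=\Lambda$, which leaves the whitened state unchanged.

Start from $Z_0=C_0e_1$, with $C_0$ chosen below. Within the run, define $\xi_k$ by the first equation of (11) with these inputs:

- If $s_k\le S$, relay $\ell$ receives $e^{ps_k}\psi(s_k-\ell)$.
- If $S<s_k\le S+1$, the target receives $c_0e^{pS}$, with $c_0>0$ chosen below.
- All other inputs are zero.

We verify that $|\omega_k|<|\zeta_k|$ throughout the run, provided $h$ is small.

*(a) The range $s_k\le2r+2$.* At most $2r/\eta+1$ inputs are nonzero, so $|\omega_k|$ is bounded independently of $\kappa$. By (12), the output of the seed is at least $C_0G(-1)/2$. Choose $C_0$ so that this exceeds the bound.

*(b) The range $2r+2<s_k\le S$.* Every point of $\eta\mathbb Z$ within distance $r$ of $s_k$ is a relay. For such a relay, (12) is a Riemann sum, and the output is

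$$e^{ps_k}\big(\varphi(s_k-\ell)+o(1)\big)\qquad(h\to0).$$

The error is uniform in $\kappa$, $k$, $\ell$ and the grid, because after translation by $\ell$ it involves only fixed continuous functions on a fixed bounded interval. By (13),

$$|\zeta_k|^2\ge|\omega_k|^2+(1-o(1))e^{2ps_k}.$$

*(c) The range $S<s_k\le S+1$.* Some relay has $\ell\in[S-r-1,S-r]$, and it has received its whole pulse. By (12), its output is at least $\frac12G(0)e^{p\ell}\int e^{ps}F\psi\,ds$. This exceeds $c_0e^{pS}$ for a small constant $c_0$.

*Closing the loop.* If $\omega_k=0$, put $U_k=0$. Otherwise let $U_k$ be $|\omega_k|/|\zeta_k|$ times a symmetric orthogonal matrix that sends $\zeta_k/|\zeta_k|$ to $\omega_k/|\omega_k|$. A Householder reflection or the identity does this. Then $\omega_k=U_k\zeta_k$ and $\|U_k\|<1$. The remark after (9) supplies matrices $A_k$ for which the sampler follows the prescribed trajectory.

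The steps in (c) cover an $s$-interval of length at least $1/2$, on which $F(s-L+1)$ is bounded below independently of $\kappa$. By (12), the whitened target coordinate ends at a value of at least $C^{-1}e^{pS}$. Since $e^{pS}$ is a constant multiple of $\kappa^{p/2}$, dividing by $C_0$ and squaring proves (5).

*Part 2.* Fix $\kappa$, apply Part 1 on uniform grids with $K\to\infty$, and extend $A_k$ to a step function of $t$. One step of the sampler and one step of the exact linear flow are both $I-\Delta_kc(t_k,A_k)+O(K^{-2})$. The error constant depends on $\kappa$ but is uniform over $a\Lambda\preceq A_k\preceq b\Lambda$. The two products therefore differ by $O(1/K)$.

For large $K$, the exact flow thus satisfies (5) with a larger constant. Now mollify the step function. This preserves the strict convex constraints and the value $\Lambda$ near the endpoints. By Grönwall's inequality, it changes the flow arbitrarily little. ∎

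### A.6 LEMMA 5.3 (REALISATION)

Queries at $t\in\{0,1\}$ return $\pm z$ for every centred law. Only queries with $0<t_k<1$ need attention.

**Step 1: a clock that distinguishes the query times.** Let $\nu\propto e^{-W}$ on $\mathbb R$, where

$$W(w)=\frac{w^2}{2v}+\eta\cos w.$$

At $\eta=0$, the derivative of the variance with respect to $\eta$ is $v^2e^{-v/2}\ne0$. By the implicit function theorem, for $v$ near $1/2$ we can choose $\eta=\eta(v)$ near $0$ so that the variance is exactly $1/2$. For such $v$, the range of $W''$ is a compact subset of $(2/b,2/a)$.

Run the scheme on $\nu$ with its exact variance and velocity, and call the query points $Y_k$. Let $\nu_k$ be the posterior of $x_1\sim\nu$ given $z_{t_k}=y$, averaged over $y$ distributed as $Y_k$. We claim that, for all but finitely many $v$,

$$\nu_k\ne\nu,\qquad\text{and}\qquad \nu_k\ne\nu_i\ \text{ whenever }t_k\ne t_i.\tag{14}$$

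Put $\gamma_k=(1-t_k)v/D(t_k,v)$. Uniformly in $y$, the posterior density is within constant factors of the density of $\mathcal N(\gamma_ky,\ v-\gamma_k^2D(t_k,v))$. So the velocity is $c(t_k,v)y+O(1)$. By induction, $Y_k=q_k(v)x_0+O(1)$, with a deterministic bound on the error.

The coefficients in (4) are evaluated at $1/2$ and do not depend on $v$. Hence $q_k$ is a rational function of $v$. Its finite poles lie among the points $-\tau_i$ with $i<k$, where $\tau_i=t_i^2/(1-t_i)^2$. The same two estimates give

$$\log\int e^{\theta w}d\nu_k=\tfrac12\tilde v_k\theta^2+O(1+|\theta|),\qquad \tilde v_k=v+\gamma_k^2\big(q_k^2-D(t_k,v)\big).$$

For $\nu$ itself, this holds with $v$ in place of $\tilde v_k$.

Consider $\tilde v_k$ as a rational function near $v=-\tau_k$. There $\gamma_k^2$ has a double pole and $D(t_k,v)$ has a simple zero. The square $q_k^2$ has even order or vanishes identically, so $q_k^2-D(t_k,v)$ cannot vanish to second order. Thus $\tilde v_k$ has a pole at $-\tau_k$.

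The function $v$ has no pole there. Neither does $\tilde v_i$ when $t_i>t_k$, because the query times are non-increasing. Distinct rational functions agree at only finitely many points, which proves (14).

Fix such a $v$. The measures in (14) are even and have entire characteristic functions. So there is one frequency $\theta$ for which the numbers

$$m=\int\cos(\theta w)\,d\nu,\qquad m_k=\int\cos(\theta w)\,d\nu_k$$

satisfy $m_k\ne m$, and $m_k\ne m_i$ whenever $t_k\ne t_i$.

**Step 2: the law.** Using bump functions with disjoint supports, choose a smooth, compactly supported function $\Gamma$ with symmetric matrix values such that

$$\Gamma=0\text{ near }m,\qquad \Gamma(m_k)=A(t_k)^{-1}-\Lambda^{-1},\qquad (b\Lambda)^{-1}\prec\Lambda^{-1}+\Gamma\prec(a\Lambda)^{-1}.$$

Let $\Xi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\Xi_R(x)=\Xi(\log|x|/\log R)$. On $\mathbb R^n\times\mathbb R^N$ define, up to a normalising constant,

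$$V(x,w)=\tfrac12x^\top\big[\Lambda^{-1}+\Xi_R(x)\Gamma(\sigma(w))\big]x+\sum_{i=1}^NW(w_i),\qquad \sigma(w)=\frac1N\sum_{i=1}^N\cos(\theta w_i).\tag{15}$$

We have $|x||\nabla\Xi_R|+|x|^2\|\nabla^2\Xi_R\|=O(1/\log R)$, $|\nabla\sigma|=O(N^{-1/2})$ and $\|\nabla^2\sigma\|=O(1/N)$. Therefore, uniformly and in operator norm,

$$\nabla^2V=\big[\Lambda^{-1}+\Xi_R\Gamma(\sigma)\big]\oplus\operatorname{diag}(W''(w_i))+O(1/\log R)+O_R(N^{-1/2}).$$

Take $R$ large and then $N$ large. By convexity and compactness, the Hessian bounds in (1) hold for the matrix $\Lambda\oplus\frac12I$, with a fixed positive margin.

The law (15) is the product $\mathcal N(0,\Lambda)\otimes\nu^{\otimes N}$ reweighted by

$$\exp\big(-\tfrac12\Xi_R(x)\,x^\top\Gamma(\sigma(w))\,x\big).\tag{16}$$

For fixed $R$, this weight is bounded above and below independently of $N$. By the law of large numbers, it equals $1$ with probability tending to one under the product law.

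The potential is even in $x$, even in each $w_i$, and invariant under permutations of the $w_i$. So the covariance has the form $\Lambda'\oplus\lambda'I_N$. The bounds on (16) give $\Lambda'\to\Lambda$ and $\lambda'\to1/2$ as $N\to\infty$. Because of the margin, the Hessian bounds then hold for the true covariance. This proves Parts 1 and 2.

**Step 3: the sampler.** Fix $R$ and let $N\to\infty$. Write $Z_k=(X_k,\mathbf W_k)$. Using the same source coordinates, define two comparison processes:

- $\mathbf Y_k\in\mathbb R^N$ consists of $N$ independent copies of the scalar process in Step 1.
- $X_k^R\in\mathbb R^n$ follows the scheme with $\Sigma=\Lambda$. Its $k$-th query is answered by the exact velocity $u_k^R$, at time $t_k$, of the law with potential $\frac12x^\top[\Lambda^{-1}+\Xi_R(x)\Gamma(m_k)]x$.

We show by induction that, in probability,

$$X_k\to X_k^R,\qquad N^{-1/2}|\mathbf W_k-\mathbf Y_k|\to0,\tag{17}$$

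and that the velocities at these points converge in the same sense.

Assume this for all earlier queries. Then (17) follows from (4), the continuity of its coefficients, and Part 1. Here we use that all clock vectors and their velocities have norm $O(\sqrt N)$ in probability.

For the velocity at $Z_k$, note that the posterior is the product posterior reweighted by (16). Under the product posterior, $\sigma(w)$ is independent of $x$ and has variance at most $1/N$. Its mean is $N^{-1}\sum_i\phi_k(\mathbf W_{k,i})$, where $\phi_k(y)$ is the scalar posterior mean of $\cos\theta w$.

The function $\phi_k$ is Lipschitz. Indeed, its derivative is a constant times the posterior covariance of $\cos\theta w$ and $w$, and the posterior variance of $w$ is bounded. By (17) and the law of large numbers, the posterior mean of $\sigma$ tends to $\mathbb E\phi_k(Y_k)=m_k$.

The weight (16) is bounded above and below, and it is Lipschitz in $\sigma$ uniformly in $x$. We may therefore replace $\sigma$ by $m_k$ in the posterior mean of $x$. The first block of the velocity thus tends to $u_k^R(X_k^R)$.

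Every unit linear functional of $w$ has bounded variance under the product posterior. The reweighting therefore moves the posterior mean of $w$ by $O_R(1)$ in Euclidean norm. So the second block of the velocity is within $O_R(1)$ of the scalar velocity applied to each coordinate of $\mathbf W_k$. The scalar velocity is Lipschitz, which completes the induction.

Finally let $R\to\infty$. By dominated convergence, $u_k^R(z)\to c(t_k,A(t_k))z$ locally uniformly. Hence $X_K^R$ converges pointwise to $M$ applied to the first $n$ source coordinates. Taking $N$ large enough for each $R$ proves Part 3. ∎

### A.7 THEOREMS 4.2 AND 4.3, AND PROPOSITION 4.4

Take $h\le1/2$ small enough for Lemma 5.1 at $p=\vartheta+\varepsilon$ and for Lemma 5.2 at $p=\vartheta-\varepsilon$.

*Upper bound.* The steps with $\kappa^{-1/2}\le t_k\le1/2$, if there are any, form a run that ends at a time of at least $\kappa^{-1/2}/2$. By Lemma 5.1(2), they contribute a factor of at most $C\kappa^{(\vartheta+\varepsilon)/2}$. Over all other steps, $\sum\Delta_k/\bar t_k\le3$, so by Lemma 5.1(1) they contribute a constant. The map $x_0\mapsto\Sigma^{-1/2}Z_K$ is therefore $C\kappa^{(\vartheta+\varepsilon)/2}$-Lipschitz. The Poincaré inequality gives $\mathcal R\le C\kappa^{\vartheta+\varepsilon}$.

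*Lower bound.* For $\kappa<\kappa_0$, use a one-dimensional Gaussian, for which $\mathcal R=1$. Otherwise, apply Lemma 5.3 to the scheme (2) and the matrices of Lemma 5.2(1). The resulting laws eventually belong to $\mathcal P(\delta,\kappa)$. Their smallest eigenvalue is eventually simple and tends to $\lambda_n$. Its unit eigenvector $e$ lies in the first block and, with a suitable sign, tends to $e_n$.

The laws are even, so $Z_K$ is an odd function of $x_0$ and has mean zero. Fatou's lemma gives

$$\liminf\frac{\operatorname{Var}(e^\top Z_K)}{e^\top\Sigma e}\ge\frac{|M^\top e_n|^2}{\lambda_n}\ge C^{-1}\kappa^{\vartheta-\varepsilon}.$$

*Uniform grids.* Put $\kappa'=(hK)^2$. If $\kappa'\ge\kappa$, the grid is $h$-fine and we are done. Otherwise, $\min(\kappa,K^2)$ is comparable to $\kappa'$.

The grid is $h$-fine for $\kappa'$, and $\mathcal P(\delta,\kappa')\subset\mathcal P(\delta,\kappa)$. This gives the lower bound when $\kappa'\ge2$, and a Gaussian gives it when $\kappa'<2$.

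For the upper bound, apply Lemma 5.1(2) to the steps with $1/(hK)\le t_k\le1/2$. They contribute at most $CK^{\vartheta+\varepsilon}$ to the Lipschitz constant. The other steps satisfy $\sum\Delta_k/t_k\le2+\sum_{j\le1/h}1/j$, so they contribute a constant. This completes Theorem 4.2.

*Theorem 4.3.* For $\kappa\ge\kappa_0$, use the smooth path of Lemma 5.2(2). By convergence, all but finitely many schemes have an output matrix that satisfies (5) with twice the constant. Apply Lemma 5.3 and Fatou's lemma as above. For $\kappa<\kappa_0$, the variance ratio on a Gaussian tends to $1$.

*Proposition 4.4.* Multiplication by $\Sigma^{-1/2}$ turns the matched-source interpolant, velocity and sampler into the isotropic ones for the whitened law. That law belongs to $\mathcal P(\delta,1)$. Lemma 5.1(1), with $\kappa=1$ and $p=1$, bounds the Lipschitz constant of the whitened sampler by $\prod_k(1+C\Delta_k)\le e^C$. The Poincaré inequality finishes the proof. ∎

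### A.8 THEOREM 4.5 (STAGE MAPS)

The upper bounds follow from Lemma 5.1(3). For the lower bounds, it suffices to find one law in $\mathcal P(\delta,\kappa)$ with

$$\operatorname{Lip}_w\Psi_{1\to0}\ge C^{-1}\kappa^{(\vartheta-\varepsilon)/2}.\tag{18}$$

Indeed, for any cuts, the left side is at most the product of the constants of the stages. For $\kappa<\kappa_0$, a Gaussian satisfies (18).

For $\kappa\ge\kappa_0$, take $\Lambda$, $A(t)$ and $M$ from Lemma 5.2(2). Use the law (15) with $W(w)=w^2$ and $\theta=1$. Given $z_t=0$, each $w_i$ is a centred Gaussian under the product posterior, with variance $t^2/((1-t)^2+2t^2)$. Hence $\sigma$ concentrates at

$$m(t)=\exp\Big(-\frac{t^2}{2((1-t)^2+2t^2)}\Big).$$

This function has nonzero derivative on $(0,1)$, and $m(1)$ is the prior mean of $\sigma$. Define $\Gamma(m(t))=A(t)^{-1}-\Lambda^{-1}$, and set $\Gamma=0$ outside the range of $m$. Since $A(t)=\Lambda$ near both endpoints, $\Gamma$ is smooth and vanishes near $m(1)$. Step 2 of App. A.6 now applies unchanged. So the law lies in $\mathcal P(\delta,\kappa)$ for large $R$ and then large $N$.

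By symmetry, the origin is a fixed point of the flow and $\nabla_zu^*(0,t)$ is block diagonal. Let $N\to\infty$ and then $R\to\infty$. For each $t\in(0,1)$, the concentration of $\sigma$ and the bounds on (16) show that the posterior covariance of $x$ tends to the one for the prior $\mathcal N(0,A(t))$. By App. A.1, the first block of $\nabla_zu^*(0,t)$ tends to $c(t,A(t))$ and stays uniformly bounded.

Dominated convergence and Grönwall's inequality then show that the first block of $\nabla\Psi_{1\to0}(0)$ tends to $M$. Since $\Lambda'\to\Lambda$, the bound (5) gives (18). ∎
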